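# High-Dimensional Null Behavior of the Baringhaus–Franz Test: A Short Proof Under ρ-Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi (2015) states that the unbiased Baringhaus–Franz (BF) two-sample statistic is asymptotically normal under the null hypothesis when the sample sizes $m,n$ and the dimension $p$ diverge with $n=o(p)$. The printed statement is false for two reasons: the limiting variance is miscalculated, and the mixing condition, which concerns only pairs of coordinates, is too weak. We give a short proof of the corrected theorem, assuming bounded fourth moments, average variance bounded away from zero, and ρ-mixing of the coordinates in the usual past–future sense. No stationarity or mixing rate is needed, and $m,n\ge2$ may depend on $p$ in any way. An exact algebraic identity replaces the Taylor expansion of the distance. Under two further conditions on the squared norm of an observation, and with $m,n\to\infty$, the identity also gives the chi-square limit of the Biswas–Ghosh (BG) statistic.

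# Introduction

In high dimension, the distance between two independent observations is close to a sum of two one-point terms minus a multiple of their inner product. Much of the work in limit theorems for distance-based tests goes into the error of this approximation. We show that a suitable choice of the one-point terms puts the error in closed form.

## 0.1 Two-Sample Tests in High Dimension

Let $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ be independent vectors in $\mathbb R^p$, and put $N=m+n$. Write $\hat\mu_{FF},\hat\mu_{GG},\hat\mu_{FG}$ for the average Euclidean distance between distinct observations within the first sample, within the second, and across the samples. The unbiased form of the statistic of Baringhaus and Franz (2004), and the statistic of Biswas and Ghosh (2014), are

$$T^{BF*}_{m,n}=N(2\hat\mu_{FG}-\hat\mu_{FF}-\hat\mu_{GG}),\qquad T^{BG}_{m,n}=(\hat\mu_{FF}-\hat\mu_{FG})^2+(\hat\mu_{GG}-\hat\mu_{FG})^2 .$$

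We work throughout under $H_0:F=G$, with common covariance matrix $\Sigma$.

The main theorem of Shi (2015), Theorem 1.3.2, asserts that as $m,n,p\to\infty$ with $n=o(p)$,

$$\frac{T^{BF*}_{m,n}}{2\sqrt{\operatorname{tr}(\Sigma^2)/\operatorname{tr}\Sigma}}\tag{0.1}$$

converges to $N(0,\zeta_1^2+\zeta_2^2+\zeta_3^2/2)$, where

$$\zeta_1=\lim\frac N{m-1},\qquad \zeta_2=\lim\frac N{n-1},\qquad \zeta_3=\lim\frac N{\sqrt{mn}} .$$

This cannot be proved as printed, and we make two corrections.

1. The variance is $(\zeta_1^2+\zeta_2^2)/4+\zeta_3^2/2$.
2. The condition called ρ-mixing in that work compares only two coordinates at a time. We strengthen it to the standard condition of Kolmogorov and Rozanov (1960). Under the pairwise condition, no choice of limiting variance makes the statement true (Section 3.1).

Theorem 1.3.2 below contains the whole corrected statement and removes the growth conditions on the sample sizes.

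## 0.2 Earlier Proofs

Shi's argument combines a Taylor expansion, a principal component analysis of three degenerate $U$-statistics, and a second limit theorem for weighted chi-square series. Zhu and Shao (2021) also use a Taylor expansion, followed, for growing samples, by a martingale central limit theorem. Their conditions restrict the growth of $m$ and $n$.

The closest results are those of Gao and Shao (2023) and Yan and Zhang (2023), where $m,n\to\infty$ proportionally. The former use martingale limit theory under moment conditions on the kernel. The latter bound the variance of a second-order Taylor remainder in a linear model with independent factors, eighth moments and bounded spectrum. Both treat other kernels and alternatives, which we do not.

Our proof needs no Taylor expansion of the distance, no spectral analysis and no martingale central limit theorem. It has two steps.

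The first is the identity of Lemma 1.2.1, which we have not found in the literature. It reduces the BF statistic to the statistic of Chen and Qin (2010), with an error bounded by one application of Hölder's inequality.

The second is to read the Chen–Qin statistic as a single sum over coordinates. Chakraborty and Chaudhuri (2017) obtained its normality from mixing of the coordinates for fixed $m,n$, assuming stationarity and $\sum_k\rho(2^k)<\infty$. We use the fact that, under $H_0$, the summands are nonnegatively correlated and satisfy bounds free of $m$ and $n$. The sum is then handled by Bernstein's blocking method and an adaptation of the doubling argument of Ibragimov (1975). Blocks chosen by variance rather than length appear, for example, in Hafouta (2021).

## 0.3 A Two-Sample $U$-Statistic

Let $Z_1,\dots,Z_N$ be the pooled sample, and let $X,Y$ be independent with law $F$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|h\|_q=\|h(X,Y)\|_q$ for a kernel $h$. Put

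$$\kappa^2=\frac2{m(m-1)}+\frac2{n(n-1)}+\frac4{mn}.$$

For $i\ne j$, let $\kappa a_{ij}$ equal $2/(m(m-1))$ if $Z_i,Z_j$ both belong to the first sample, $2/(n(n-1))$ if both belong to the second, and $-2/(mn)$ otherwise. Then

$$\sum_{j:\,j\neq i}a_{ij}=0\ \text{ for each } i,\qquad \sum_{i<j}a_{ij}^2=1 .$$

For a symmetric kernel $h$, set $L[h]=\sum_{i<j}a_{ij}h(Z_i,Z_j)$. Thus $T^{BF*}_{m,n}=-N\kappa\,L[\|x-y\|]$. The following is the usual projection argument of Hoeffding (1948); compare Gao and Shao (2023, Proposition 9).

**Lemma 0.3.1.** *$L$ vanishes on kernels of the form $f(x)+f(y)$. Under $H_0$, $\|L[h]\|_2\le\|h\|_2$ for every square-integrable symmetric $h$.*

*Proof.* The first claim holds because the row sums of $(a_{ij})$ vanish. We may therefore replace $h$ by its orthogonal projection

$$\bar h(x,y)=h(x,y)-\mathbb Eh(x,Y)-\mathbb Eh(X,y)+\mathbb Eh(X,Y).$$

The variables $\bar h(Z_i,Z_j)$, $i<j$, are orthogonal. Hence $\|L[h]\|_2=\|\bar h\|_2\le\|h\|_2$. □

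Apart from elementary probability, the proof for the BF-test uses only the inequality of Burkholder (1966): there is an absolute constant $C_0$ such that martingale differences $D_j$ satisfy

$$\Big\|\sum_jD_j\Big\|_4^2\le C_0\Big\|\sum_jD_j^2\Big\|_2\le C_0\sum_j\|D_j\|_4^2 .\tag{0.2}$$

## 0.4 Organization

Chapter 1 proves the main theorem. Chapter 2 applies the same identity to the BG-test. Chapter 3 gives counterexamples to the uncorrected statements.

# Chapter 1. The BF-test as $p\to\infty$

We first separate the statistic exactly into a leading term and a remainder. We then prove that the leading term is asymptotically normal and that the remainder is negligible.

## 1.1 Assumptions

Limits are taken as $p\to\infty$. The law of $X=(X^{(1)},\dots,X^{(p)})$ and the sizes $m,n\ge2$ may depend on $p$.

**(A1)** $\mathbb E(X^{(k)})^4$ is bounded uniformly in $k$ and $p$.

**(A2)** $\liminf \operatorname{tr}\Sigma/p>0$.

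**(A3)** There is a sequence $\rho(r)\to0$, not depending on $p$, such that
$$|\operatorname{Cov}(f,h)|\le\rho(r)\sqrt{\mathbb V(f)\mathbb V(h)}$$
for all $k,r\ge1$ and all square-integrable functions $f$ of $(X^{(l)})_{l\le k}$ and $h$ of $(X^{(l)})_{l\ge k+r}$.

Shi assumes $\operatorname{tr}\Sigma/p\to\sigma^2$ and divides by $\sigma$, so (A2) is implicit there.

Centering changes no distance and preserves the assumptions, so we take $\mathbb EX=0$. Write

$$t=\operatorname{tr}\Sigma,\quad \tau=\sqrt{2t},\quad s^2=\operatorname{tr}(\Sigma^2),\quad A(x)=\|x\|^2-t,\quad V=\mathbb EA(X)^2 .$$

Since $s^2\ge t^2/p$, the assumptions give

$$t\asymp p,\qquad p=O(s^2).\tag{1.1}$$

## 1.2 Exact Expansion of $T^{BF*}_{m,n}$

The root mean square distance from $x$ to a random observation is $\sqrt{\|x\|^2+t}$. We use it to build an additive approximation $\ell$ to the distance:

$$g(x)=\sqrt{\|x\|^2+t}-\tau,\qquad \ell(x,y)=\tau+g(x)+g(y),\qquad \theta(x,y)=\frac{2\tau}{\ell(x,y)+\|x-y\|}.$$

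**Lemma 1.2.1.** *Let $t>0$. For all $x,y\in\mathbb R^p$ we have $0<\theta<5$, $|g|\le|A|/\tau$, and*

$$\tau\big(\ell(x,y)-\|x-y\|\big)=\theta(x,y)\big(x'y+g(x)g(y)\big).\tag{1.2}$$

*Proof.* We have $\ell\ge2\sqrt t-\tau=(\sqrt2-1)\tau$, which bounds $\theta$. Squaring $g+\tau$ gives $g\cdot(g+2\tau)=A$, which bounds $g$ because $g+2\tau\ge\tau$. The same equation gives

$$\ell^2=\tau^2+A(x)+A(y)+2g(x)g(y)=\|x\|^2+\|y\|^2+2g(x)g(y).$$

Hence $\ell^2-\|x-y\|^2=2\big(x'y+g(x)g(y)\big)$. Multiply by $\theta/2$. □

Since $L[\ell]=0$, applying $L$ to (1.2) yields

$$\frac{\tau\,T^{BF*}_{m,n}}{N\kappa}=L[x'y]+L[R],\qquad R(x,y)=(\theta-1)\,x'y+\theta\,g(x)g(y).\tag{1.3}$$

Fourth moments will suffice because $\theta$ is bounded everywhere and $g(X)g(Y)$ is a product of independent factors.

## 1.3 The Normal Limit Under $H_0$

One lemma on sums over coordinates serves for both terms of (1.3).

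**Lemma 1.3.1.** *Assume $H_0$ and (A3). For $k\le p$, let $\xi_k$ be a centered function of $(Z_1^{(k)},\dots,Z_N^{(k)})$. Put $S=\sum_{k\le p}\xi_k$, and let $M$ be a constant.*

*(a) If $\|\xi_k\|_2\le M$ for all $k$, then $\mathbb ES^2=o(p^{3/2})$.*

*(b) If $\|\xi_k\|_4\le M$ and $\mathbb E\xi_k\xi_l\ge0$ for all $k,l$, and $p=O(\mathbb ES^2)$, then $\|S\|_4=O(\|S\|_2)$ and $S/\|S\|_2\to_dN(0,1)$.*

*Proof.* We first check that $(\xi_k)$ satisfies (A3) with the same $\rho$, whatever $N$ is. This is the Csáki–Fischer theorem (see Bradley, 2005), and we recall the argument. Let $f$ and $h$ be centered square-integrable functions of $(\xi_l)_{l\le k}$ and $(\xi_l)_{l\ge k+r}$. Let $f_i,h_i$ be their martingale differences as $Z_1,\dots,Z_N$ are revealed in turn. Given $Z_1,\dots,Z_{i-1}$, these are centered functions of $(Z_i^{(l)})_{l\le k}$ and $(Z_i^{(l)})_{l\ge k+r}$ respectively. By (A3) and Cauchy–Schwarz,

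$$|\mathbb Efh|\le\sum_i|\mathbb Ef_ih_i|\le\rho(r)\sum_i\|f_i\|_2\|h_i\|_2\le\rho(r)\|f\|_2\|h\|_2 .$$

For an interval $I\subseteq\{1,\dots,p\}$, put $S_I=\sum_{k\in I}\xi_k$. An *$r$-cut* of $I$ divides it into an initial segment $J$, a gap consisting of the next $r$ indices (or as many as remain), and the rest $J'$. Empty intervals are allowed.

*Proof of (a).* Fix $r$ with $\rho(r)\le1/8$, and let $b_j$ be the maximum of $\|S_I\|_2$ over $|I|\le2^j$. An interval of length at most $2^{j+1}$ has an $r$-cut with $|J|,|J'|\le2^j$. Therefore

$$b_{j+1}\le\sqrt{2+2\rho(r)}\;b_j+rM\le\tfrac32b_j+rM .$$

It follows that $b_j\le(1+2r)M(3/2)^j$. Since $3/2<2^{3/4}$, we get $\|S\|_2=o(p^{3/4})$.

*Proof of (b).* Put $w(I)=|I|+\mathbb ES_I^2$. Because the covariances are nonnegative, $w$ is increasing and superadditive. Hence, for every $r\ge1$, each nonempty $I$ has an $r$-cut with

$$w(J),\ w(J')\le w(I)/2.\tag{1.4}$$

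Indeed, take for $J$ the longest initial segment with $w(J)\le w(I)/2$. Then $J$ together with the gap has weight greater than $w(I)/2$, which leaves less than $w(I)/2$ for $J'$.

Fix $r_0$ with $\rho(r_0)\le1/76$, and then $K$ so large that $(\frac34K^4+10)^{1/4}+r_0M\le K$. We prove by induction on $|I|$ that

$$\|S_I\|_4\le K\sqrt{w(I)}.\tag{1.5}$$

The empty interval is trivial. Otherwise take an $r_0$-cut satisfying (1.4), and put $\alpha=S_J$, $\beta=S_{J'}$. From $4|\alpha|^3|\beta|\le\alpha^4/4+16\alpha^2\beta^2$ and its symmetric counterpart,

$$(\alpha+\beta)^4\le\tfrac54(\alpha^4+\beta^4)+38\alpha^2\beta^2 .$$

Mixing gives $\mathbb E\alpha^2\beta^2\le\mathbb E\alpha^2\,\mathbb E\beta^2+\frac12\rho(r_0)(\mathbb E\alpha^4+\mathbb E\beta^4)$. So, by (1.4) and the induction hypothesis,

$$\mathbb E(\alpha+\beta)^4\le\tfrac32(\mathbb E\alpha^4+\mathbb E\beta^4)+38\,\mathbb E\alpha^2\,\mathbb E\beta^2\le\big(\tfrac34K^4+10\big)w(I)^2 .$$

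The gap adds at most $r_0M\le r_0M\sqrt{w(I)}$ to the $L^4$ norm, and (1.5) follows. As $w(\{1,\dots,p\})=O(\mathbb ES^2)$, this proves $\|S\|_4=O(\|S\|_2)$.

Now fix $u\in\mathbb R$, $q=2^d$ and any $r\ge1$. Starting from $\{1,\dots,p\}$, perform $d$ rounds of $r$-cuts satisfying (1.4). This discards fewer than $qr$ indices and leaves intervals $I_1,\dots,I_q$, each of at most $1/q$ of the total weight. The nonempty ones are more than $r$ apart. Put $B_j=S_{I_j}/\|S\|_2$ and $v_j=\mathbb EB_j^2$. Then

$$\Big\|\frac S{\|S\|_2}-\sum_jB_j\Big\|_2\le\frac{qrM}{\|S\|_2}\to0,\qquad v_j\le\|B_j\|_4^2\le\frac Cq,$$

where the second bound comes from (1.5) and $C$ does not depend on $p,q,r$. Mixing gives

$$\Big|\sum_jv_j-1\Big|\le Cq\rho(r)+o(1),\qquad \Big|\mathbb Ee^{\mathrm iu\sum_jB_j}-\prod_j\mathbb Ee^{\mathrm iuB_j}\Big|\le4q\rho(r).$$

For the first inequality, bound the fewer than $q^2$ covariances. For the second, split off one factor at a time and separate real and imaginary parts. Finally,

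$$|\mathbb Ee^{\mathrm iuB_j}-e^{-u^2v_j/2}|\le|u|^3\mathbb E|B_j|^3+u^4v_j^2=O(q^{-3/2}).$$

Combining these bounds, with $C_u$ independent of $q$ and $r$,

$$\limsup_{p\to\infty}\big|\mathbb Ee^{\mathrm iuS/\|S\|_2}-e^{-u^2/2}\big|\le C_u\big(q\rho(r)+q^{-1/2}\big).$$

Let $r\to\infty$ and then $q\to\infty$. □

**Theorem 1.3.2.** *Assume $H_0$ and (A1)–(A3). For arbitrary $m=m(p)\ge2$ and $n=n(p)\ge2$, as $p\to\infty$,*

$$\frac{T^{BF*}_{m,n}}{N\kappa\sqrt{\operatorname{tr}(\Sigma^2)/(2\operatorname{tr}\Sigma)}}\to_dN(0,1).\tag{1.6}$$

*In particular, if $m,n\to\infty$ and the limits $\zeta_1,\zeta_2,\zeta_3$ exist and are finite, then*

$$\frac{T^{BF*}_{m,n}}{2\sqrt{\operatorname{tr}(\Sigma^2)/\operatorname{tr}\Sigma}}\to_dN\Big(0,\ \frac{\zeta_1^2+\zeta_2^2}4+\frac{\zeta_3^2}2\Big).$$

*Proof.* Write the leading term of (1.3) as

$$L[x'y]=\sum_{k=1}^p\xi_k,\qquad \xi_k=\sum_jZ_j^{(k)}\sum_{i<j}a_{ij}Z_i^{(k)} .$$

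Terms belonging to different pairs $\{i,j\}$ are orthogonal, so $\mathbb E\xi_k\xi_l=\Sigma_{kl}^2\ge0$ and $\mathbb EL[x'y]^2=s^2$. Applying (0.2) to the outer sum and then to the inner sums, and using independence,

$$\|\xi_k\|_4^2\le C_0^2\,\|X^{(k)}\|_4^4\sum_{i<j}a_{ij}^2=C_0^2\,\mathbb E(X^{(k)})^4 .$$

By (A1), (1.1) and Lemma 1.3.1(b), $L[x'y]/s\to_dN(0,1)$. By Lemma 0.3.1 and Theorem 1.3.3 below, $L[R]/s\to0$ in $L^2$. Dividing (1.3) by $s$ proves (1.6).

The second statistic is $N\kappa/\sqrt8$ times the first, and $N^2\kappa^2\to2\zeta_1^2+2\zeta_2^2+4\zeta_3^2$. □

It remains to bound the remainder.

**Theorem 1.3.3.** *Under $H_0$ and (A1)–(A3), $\|R\|_2=o(s)$.*

*Proof.* Apply Lemma 1.3.1(a) to $\xi_k=(Z_1^{(k)})^2-\Sigma_{kk}$. Apply both parts to $\xi_k=Z_1^{(k)}Z_2^{(k)}$, whose covariances are again $\Sigma_{kl}^2$. This gives

$$V=o(p^{3/2}),\qquad \mathbb E(X'Y)^2=s^2=o(p^{3/2}),\qquad \|X'Y\|_4=O(s).$$

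Since $t\asymp p$, Chebyshev's inequality shows that $\|X\|^2/t\to1$, $\|Y\|^2/t\to1$ and $X'Y/t\to0$ in probability. Hence $\theta(X,Y)\to1$ in probability, and also in $L^4$ because $\theta$ is bounded. By Hölder's inequality and the independence of $g(X)$ and $g(Y)$,

$$\|R\|_2\le\|\theta-1\|_4\|X'Y\|_4+5\,\mathbb Eg(X)^2\le o(s)+\frac{5V}{2t}=o(s)+o(\sqrt p).$$

By (1.1), this is $o(s)$. □

# Chapter 2. The BG-test as $m,n,p\to\infty$

The additive part of (1.2) cancels in the BF statistic, but it is the leading part of the BG statistic. We put $\eta^2=1/m+1/n$ and introduce two further assumptions.

**(A4)** $s^2=O(V)$.

**(A5)** The variables $A(X)^2/V$ are uniformly integrable over $p$.

Section 3.2 shows that (A1)–(A3) alone are not enough.

## 2.1 Expansion of $T^{BG}_{m,n}$

Let $\bar g_X,\bar g_Y$ be the averages of $g$ over the two samples, and put $W=2\tau(\bar g_X-\bar g_Y)/(\eta\sqrt V)$.

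**Lemma 2.1.1.** *Under $H_0$ and (A1)–(A4), if $m,n,p\to\infty$, then*

$$\frac{4t\,T^{BG}_{m,n}}{\eta^2V}=\big(W+o_P(1)\big)^2+o_P(1).$$

*Proof.* Directly from the definitions,

$$4t\,T^{BG}_{m,n}=\tau^2(\hat\mu_{FF}-\hat\mu_{GG})^2+\big(\tau T^{BF*}_{m,n}/N\big)^2 .$$

Since $\kappa\le2\eta^2=o(\eta)$, the results of Chapter 1 give $\|\tau T^{BF*}_{m,n}/N\|_2=O(\kappa s)=o(\eta s)$.

Let $\Delta[h]$ be the difference of the two within-sample $U$-statistics with kernel $h$. It is centered under $H_0$. By (1.2),

$$\tau(\hat\mu_{FF}-\hat\mu_{GG})=2\tau(\bar g_X-\bar g_Y)-\Delta[x'y]-\Delta[R].$$

Orthogonality gives $\|\Delta[x'y]\|_2\le\kappa s=o(\eta s)$. A $U$-statistic of degree two on $m$ observations has variance at most $2\|h\|_2^2/m$ (Hoeffding, 1948). Hence $\|\Delta[R]\|_2\le\sqrt2\,\eta\|R\|_2=o(\eta s)$. Now use (A4). □

## 2.2 The Chi-Square Limit Under $H_0$

**Theorem 2.2.1.** *Under $H_0$ and (A1)–(A5), if $m,n,p\to\infty$, then $4t\,T^{BG}_{m,n}/(\eta^2V)\to_d\chi_1^2$.*

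*Proof.* We have $2\tau g=\psi A$, where $\psi=2\tau/(g+2\tau)$ lies in $(0,2]$ and $\psi(X)\to1$ in probability. By (A5), $\|2\tau g(X)-A(X)\|_2=o(\sqrt V)$. Therefore

$$W=\frac{\bar A_X-\bar A_Y}{\eta\sqrt V}+o_P(1).$$

The fraction is a weighted sum of independent copies of $A(X)/\sqrt V$. The squared weights sum to one and are at most $1/\min(m,n)$. Thus (A5) gives Lindeberg's condition and $W\to_dN(0,1)$. Apply Lemma 2.1.1. □

When $t/p\to\sigma^2$, this normalization is asymptotically that of Shi (2015, Theorem 2.2.3).

# Chapter 3. Counterexamples

The examples below satisfy the assumptions printed in Shi (2015).

## 3.1 Examples for the BF-test

**The variance.** Let $F=N(0,I_p)$ and $m=n\to\infty$ with $n=o(p)$. Then $\zeta_1=\zeta_2=\zeta_3=2$. By Theorem 1.3.2 the statistic (0.1) tends to $N(0,4)$, whereas the printed variance is $10$. The discrepancy comes from Lemma 1.3.1 of that work, which omits the factor $\frac12$ in $\sum_{i<j}z_iz_j=\frac12[(\sum z_i)^2-\sum z_i^2]$.

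**The mixing condition.** The printed condition bounds correlations between a function of $(X^{(k)},Y^{(k)})$ and a function of $(X^{(l)},Y^{(l)})$ for $|k-l|\ge r$. It holds with $\rho(r)=0$, $r\ge1$, whenever the coordinates are pairwise independent. We use the classical example of pairwise independence, the Walsh system.

Let $\varepsilon_0,\varepsilon_1,\dots$ be independent fair signs. For $k\ge1$, let $X^{(k)}$ be the product of those $\varepsilon_j$ for which the $j$-th binary digit of $k$ is $1$. These coordinates are pairwise independent fair signs, so $\Sigma=I_p$. For $p=2^d-1$ and an independent copy $Y$ built from signs $\tilde\varepsilon_j$,

$$1+X'Y=\prod_{j<d}(1+\varepsilon_j\tilde\varepsilon_j).$$

Thus $\|X-Y\|^2=2p+2$ with probability $1-2^{-d}$.

Take $m=n=d$. With probability at least $1-2d^22^{-d}$, all interpoint distances are equal and $T^{BF*}_{m,n}=0$. So (0.1) tends to $0$ in probability. Gaussian data with the same $\Sigma,m,n$ give the limit $N(0,4)$. Hence no correction of the variance alone can repair the printed theorem.

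## 3.2 Examples for the BG-test

If the coordinates are independent fair signs, then $V=0$ and the normalized BG statistic is undefined.

The chi-square limit can also fail when (A1)–(A4) hold. Let $X^{(k)}=\varepsilon_k\sqrt{1+2^k\delta_k}$, where the $\varepsilon_k$ are fair signs, $\delta_k$ is Bernoulli with mean $4^{-k}$, and all these variables are independent. The coordinates are independent, their fourth moments are at most $3$, and $t\sim s^2\sim V\sim p$. However,

$$\mathbb E|A(X)|\le2\sum_k2^{-k}\le2 .$$

Since $|2\tau g|\le2|A|$, we get $\mathbb E|W|\le8/(\eta\sqrt V)\to0$ whenever $m=n\to\infty$ with $n=o(p)$. By Lemma 2.1.1, the normalized BG statistic tends to $0$ in probability.
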